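# Global moment identification of mixtures of binary regressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite mixtures of binary regressions with Gaussian covariates. For linearly independent regression vectors, we prove that the cross moments of order at most 4 determine all the parameters, whatever their size. This holds for a class of links containing the logit, probit, complementary log-log and Student links. Order 3 suffices unless two components lie on an exceptional curve, in which case it can fail. For the logit and probit links we then remove linear independence. Order $2r+2$ suffices when the $r$-th tensor powers of the regression vectors are independent. In particular, order $2K$ identifies any $K\ge2$ components with non-parallel regression vectors. These orders are optimal for the probit link and within one of optimal for the logit link. We deduce consistency and asymptotic normality of the least squares moment estimator.

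## 1 Introduction

A binary response observed in a population made of hidden groups is commonly described by a mixture of logistic or probit regressions. The likelihood of such a model is not concave, which makes estimators built on a few moments attractive. They are justified only if those moments determine the parameters. The aim of this paper is to find out when they do.

Let $X\sim\mathcal N(0,I_d)$, let $Y\in\{0,1\}$, and let $g$ be a known link function. The model is
$$P_\theta(Y=1\mid X=x)=\sum_{k=1}^K\omega_k\,g(\langle\beta_k,x\rangle+b_k).$$
The weights $\omega_k$ are positive and sum to one, $\beta_k\in\mathbb R^d\setminus\{0\}$, $b_k\in\mathbb R$, and $\theta=(\omega,\beta,b)$.

Sedghi, Janzamin and Anandkumar [14] recover the directions of the $\beta_k$ from a third order cross moment, under non-degeneracy conditions. The work closest to ours is that of Auder, Gassiat and Loum [1], who treat the whole parameter when the $\beta_k$ are linearly independent. They state that moments up to order 3 identify $\theta$ for the probit link. For other symmetric links, the logit included, their theorem requires $\|\beta_k\|<L$ and $|b_k|<B$, where $L$ and $B$ are small unspecified constants. Larger values are examined only numerically.

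Other results concern neighbouring questions. Sussmann [15] and Li, Zhang and Bing [12] identify sums of logistic functions from the whole regression function. Chen, Liu and Mukherjee [4] invert a moment map for a single generalized linear model, where there is no unknown weight. Higher order tensors are used in [3] for mixtures of linear classifiers, and by Awasthi, Tang and Vijayaraghavan [2] for ReLU networks with biases. In these last two models the norm of a regression vector is not a separate parameter. To our knowledge, no explicit order of moments was known to identify logistic mixtures with arbitrary weights, norms and intercepts.

Our first main result, Theorem 1, removes the bounds $L$ and $B$ for all the usual links, symmetric or not. Order 4 always suffices, and order 3 suffices when at most one component has a vanishing third order coefficient. This last restriction cannot be dropped for any of these links. In particular, it has to be added to the probit statement of [1].

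Our second main result, Theorem 2, removes linear independence for the logit and probit links, so that $K$ may exceed $d$. Both theorems are in Section 2. Section 3 applies them to the estimator of [1]. Section 4 shows that the orders are sharp or nearly so, and that the hypotheses of [1] on the link do not give global identifiability at any fixed order.

The tensor step follows known lines. We use Jennrich's diagonalization argument [8], and we take from [2] the use of tensor powers and of two consecutive orders to deal with vanishing coefficients. The new part is the recovery of the weight, norm and intercept of a component when its coefficients have no closed form. It rests on counting sign changes, in the tradition of [10, 11]. The device of deconvolving by the narrower of two densities was used for Gaussian mixtures by Kalai, Moitra and Valiant [9]. The proofs are gathered in Section 5.

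## 2 Moment identifiability

Let $Z$ be a standard normal variable, $\phi$ its density, and $H_s$ the monic Hermite polynomials. The cross moment of order $s$ is the tensor
$$M_s(\theta)=E_\theta[Y\,\mathbf H_s(X)],\qquad \mathbf H_s(x)=(-1)^se^{\|x\|^2/2}\,\nabla^se^{-\|x\|^2/2}.$$
For $s\le3$ these are the moments of [1]. Put $\lambda_k=\|\beta_k\|$, $\mu_k=\beta_k/\lambda_k$ and
$$c_s(\lambda,b)=E[g(\lambda Z+b)H_s(Z)]=\lambda^s\,\partial_b^s\,E[g(\lambda Z+b)].\tag{1}$$
The functions $c_s$ are smooth on $\{\lambda>0\}$. Since $M_s(\theta)$ is the $s$-th derivative at $0$ of $x\mapsto\sum_k\omega_kE[g(\langle\beta_k,X+x\rangle+b_k)]$, we have, as in [14],
$$M_s(\theta)=\sum_{k=1}^Km_{k,s}\,\mu_k^{\otimes s},\qquad m_{k,s}=\omega_k\,c_s(\lambda_k,b_k).\tag{2}$$

Parameters that differ by a permutation of the components are regarded as equal. We use the following assumptions, where $r\ge1$ is an integer.

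- **(H$_r$)** The tensors $\beta_1^{\otimes r},\dots,\beta_K^{\otimes r}$ are linearly independent.
- **(L)** The link $g$ is a distribution function with a positive $C^2$ density $f$. With $\rho=-f'/f$, every nontrivial linear combination of $1$, $\rho(u)$ and $u\rho(u)$ has at most two real zeros.

Assumption (H$_1$) is the linear independence required in [1]. Assumption (L) says that the constant function and the location and scale scores of $f$ form a Chebyshev system.

**Proposition 1.** *Assumption (L) holds for the probit, logit, log-log and complementary log-log links. It also holds for all Student links, including the Cauchy link, and for the generalized logistic links with density proportional to $e^{pu}(1+e^u)^{-p-q}$, $p,q>0$.*

Call component $k$ *critical* if $c_3(\lambda_k,b_k)=0$. Under (L), the critical pairs $(\lambda,b)$ form a smooth curve, by (1) and Lemma 1 below. They therefore have Lebesgue measure zero. For the probit link the curve is $b^2=1+\lambda^2$.

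**Theorem 1 (Global identifiability).** *Assume (L).*

1. *Among all parameters satisfying (H$_1$), the moments $M_1,\dots,M_4$ determine $K$ and $\theta$.*
2. *Among the same parameters, $M_1,M_2,M_3$ determine $K$ and every non-critical component $(\omega_k,\beta_k,b_k)$. They determine $\theta$ if at most one component is critical.*
3. *For all $2\le K\le d$, there are two different parameters satisfying (H$_1$), each with $K$ components of which exactly two are critical, that have the same $M_1,M_2,M_3$.*

The main step is to show that $(\omega,\lambda,b)\mapsto\omega\,(c_1,c_2,c_3)(\lambda,b)$ is a diffeomorphism from all of $(0,\infty)^2\times\mathbb R$ onto its image. For the logit link, this proves on the whole domain the injectivity observed numerically in [1] for $L=B=8$.

Assumption (H$_1$) forces $K\le d$, whereas (H$_r$) holds for generic vectors as long as $K\le\binom{d+r-1}{r}$. Moreover, $K\ge2$ pairwise non-parallel vectors always satisfy (H$_{K-1}$). Indeed, for each $k$, some product of $K-1$ linear forms vanishes at every $\beta_j$ except $\beta_k$.

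**Theorem 2 (Identifiability without linear independence).** *Let $g$ be the logit or the probit link, and let $\theta$ have $K$ components and satisfy (H$_r$). Let $\theta'$ either satisfy (H$_r$) or have at most $K$ components. If $M_s(\theta)=M_s(\theta')$ for $r\le s\le2r+2$, then $\theta'=\theta$.*

*In particular, a mixture of $K\ge2$ components with pairwise non-parallel regression vectors is determined by $M_1,\dots,M_{2K}$ among all mixtures with at most $K$ components.*

## 3 The least squares moment estimator

### 3.1 Definition of the estimator

Fix $K$ and an order $R$. The set $\Theta_K$ of all labelled parameters with $K$ components is open in an affine space of dimension $K(d+2)-1$. Stack the entries of $M_1(\theta),\dots,M_R(\theta)$ in a vector $M(\theta)$.

Given $n$ independent observations, let $\widehat M_n$ be the average of the vectors $Y_i\,(\mathbf H_1(X_i),\dots,\mathbf H_R(X_i))$. For a symmetric positive definite matrix $W$, write $\|v\|_W^2=v^TWv$. For $\Theta\subset\Theta_K$, the estimator is
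$$\widehat\theta_n\in\operatorname*{argmin}_{\theta\in\Theta}\ \|\widehat M_n-M(\theta)\|_W^2 .$$
It is a generalized moment estimator in the sense of [7]. When $R=3$ it is the estimator of [1].

### 3.2 Asymptotic properties

Let $\theta^\star$ be the true parameter, $J$ the Jacobian matrix of $M$ at $\theta^\star$, and $\Gamma$ the covariance matrix of $\sqrt n\,\widehat M_n$. We consider three cases.

- **(a)** (L) holds, $\theta^\star$ satisfies (H$_1$), $R=4$ and $\Theta=\Theta_K$.
- **(b)** (L) holds, $\theta^\star$ satisfies (H$_1$) and has at most one critical component, $R=3$ and $\Theta=\Theta_K$.
- **(c)** The link is logit or probit, $\theta^\star$ satisfies (H$_r$), $R=2r+2$, and $\Theta$ is any compact subset of $\Theta_K$ with $\theta^\star$ in its interior.

**Theorem 3.** *In each of these cases, $J$ has full column rank and $\widehat\theta_n$ exists with probability tending to one. After relabelling, $\widehat\theta_n$ is consistent and*
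$$\sqrt n\,(\widehat\theta_n-\theta^\star)\ \Longrightarrow\ \mathcal N\big(0,\ (J^TWJ)^{-1}J^TW\Gamma WJ\,(J^TWJ)^{-1}\big).$$

The corresponding theorem of [1] requires $\Theta$ to be compact and, for links other than the probit, contained in the small box defined by $L$ and $B$. For normality it also assumes that every component satisfies $c_3\ne0$ and $c_1c_3\ne c_2^2$. Case (a) needs none of these conditions.

## 4 Some non-identifiability results

### 4.1 The order of the moments

**Theorem 4.** *Let $d\ge2$, $r\ge1$ and $K=r+1$. There are two different parameters with $K$ components, both satisfying (H$_r$), whose moments agree up to order $2r+1$ for the probit link. For the logit link the same holds with order $2r$.*

The orders $2r+2$ and $2K$ in Theorem 2 are therefore optimal for the probit link. For the logit link they are optimal when $r=1$ and $K=2$, by Theorem 1. For larger $r$ we do not know whether order $2r+1$ suffices for the logit link.

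For $r=1$ the probit example is the following. Put
$$\beta_j=\frac{(1,j)}{\sqrt{15-j^2}},\qquad b_j=\frac4{\sqrt{15-j^2}},\qquad j=0,1,2,3.$$
The mixture of components $0,2$ with weights $\frac14,\frac34$ has the same $M_1,M_2,M_3$ as the mixture of components $1,3$ with weights $\frac34,\frac14$. Both have linearly independent regression vectors, so Theorem 1 of [1] does not hold without an exception. Its proof reads the directions from $M_2$ and $M_3$, and here $M_3=0$.

### 4.2 The role of the link

**Theorem 5.** *For every $R$ there is a link $g$ with the following properties.*

- *Its density is positive, even, smooth and strictly decreasing on $[0,\infty)$. All its derivatives are bounded, and $g^{(3)}(0)\ne0$.*
- *Two different parameters with $K=d=2$ satisfy (H$_1$) and have the same $M_1,\dots,M_R$.*

These links satisfy all the hypotheses of the local theorem of [1]. A further condition such as (L) is thus needed for a global result.

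## 5 Proofs

For one component, put $D(z)=\omega\lambda f(\lambda z+b)$. Gaussian integration by parts gives
$$\omega\,c_s(\lambda,b)=E[D(Z)H_{s-1}(Z)]=E[D^{(i)}(Z)H_{s-1-i}(Z)].\tag{3}$$
We use this with $i\le\min(2,s-1)$ under (L), and with any $i\le s-1$ for the logit and probit links. Note that $c_1>0$.

The derivative of $D$ in the parameter direction $(\dot\omega,\dot\lambda,\dot b)$ is
$$\dot D(z)=D(z)\Big[\frac{\dot\omega}\omega+\frac{\dot\lambda}\lambda-(\dot\lambda z+\dot b)\,\rho(\lambda z+b)\Big].\tag{4}$$
If the direction is nonzero, the bracket is a nontrivial combination of $1,\rho(u),u\rho(u)$, with $u=\lambda z+b$.

### 5.1 Proof of Proposition 1

For a Student density, $\rho(u)=(\nu+1)u/(\nu+u^2)$. A nontrivial combination multiplied by $\nu+u^2$ is a nonzero polynomial of degree at most two.

In the other cases $\rho$ has a single zero $u_*$. For the probit, complementary log-log and generalized logistic links, $\psi=1/\rho$ equals respectively
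$$\frac1u,\qquad\frac1{e^u-1},\qquad\frac1q+\frac{1/p+1/q}{e^{u-u_*}-1}\quad\text{with } e^{u_*}=p/q.$$
The logit is the case $p=q=1$. In all three cases $\psi$ is negative, strictly decreasing and strictly concave to the left of $u_*$. To the right of $u_*$ it is positive, strictly decreasing and strictly convex.

Write a combination as $\alpha-\ell\rho$ with $\ell$ affine. If $\alpha=0$, it has at most two zeros. Otherwise we may take $\alpha=1$, and the zeros solve $\psi=\ell$. A nondecreasing $\ell$ meets each branch of $\psi$ at most once. A decreasing $\ell$ cannot meet both branches, because of their signs, and it meets one branch at most twice.

Finally, (L) is preserved when $f(u)$ is replaced by $f(-u)$. This covers the log-log link. ∎

### 5.2 Proof of Theorem 1

#### 5.2.1 A single component

**Lemma 1.** *Under (L), $f$ and $f'$ are bounded and $f'(\pm\infty)=0$. For every $(\lambda,b)$ we have $(c_2,c_3)\ne(0,0)$ and $(c_3,c_4)\ne(0,0)$.*

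*Proof.* A positive density on $\mathbb R$ is not monotone, so $\rho$ has a zero $u_*$. It has no other, since otherwise $(u-u_0)\rho(u)$ would have three zeros for a suitable $u_0$. By integrability, $f$ increases before $u_*$ and decreases after it.

On $(u_*,\infty)$, the function $\psi=1/\rho$ meets each line at most twice. Its second divided differences therefore never vanish, and by continuity they have a constant sign. As $\psi\to+\infty$ at $u_*$, it follows that $\psi$ is strictly convex and that $\psi'\to-\infty$ at $u_*$. Now
$$f''=f\rho^2(1+\psi').$$
So $f''$ is negative just after $u_*$ and changes sign at most once on $(u_*,\infty)$. It does change sign, because a positive, strictly decreasing function cannot be concave on $(u_*,\infty)$.

The same argument applies to $f(-u)$. Hence there are $u_-<u_*<u_+$ with $f''\le0$ on $[u_-,u_+]$ and $f''>0$ outside. The function $f'$ is integrable and monotone near $\pm\infty$, so it tends to $0$ there and is bounded. Consequently $f''$ is integrable, with integral $0$.

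Take $\omega=1$, and let $z_*,z_\pm$ correspond to $u_*,u_\pm$ under $u=\lambda z+b$. By (3),
$$c_3-z_*c_2=E[(Z-z_*)D'(Z)]<0.$$
This proves that $(c_2,c_3)\neq(0,0)$.

Next, let $\ell(z)=\ell_0+\ell_1z$ agree with the strictly convex function $1/\phi$ at $z_-$ and $z_+$. Then $\ell\phi-1$ is positive between these points and negative outside. Since $\int D''=0$,
$$\ell_0c_3+\ell_1c_4=\int D''\,\ell\phi=\int D''\,(\ell\phi-1)<0.\qquad∎$$

Assumption (L) concerns infinitesimal changes of location and scale. The next lemma passes to finite changes.

**Lemma 2.** *Assume (L). Let $Tu=\sigma u+t$, with $\sigma>0$, be different from the identity. Then $F(u)=\log f(u)-\log f(Tu)$ takes each value at most twice.*

*Proof.* If $\sigma\ne1$, let $u_0$ be the fixed point of $T$, and put $T_yu=u_0+\sigma^y(u-u_0)$ and $\xi(u)=(u-u_0)\log\sigma$. If $\sigma=1$, put $T_yu=u+ty$ and $\xi(u)=t$. With $h=\xi\rho$, we have in both cases
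$$F(u)=\int_u^{Tu}\rho=\int_0^1h(T_yu)\,dy,\qquad h(Tu)-h(u)=\xi(u)F'(u).\tag{5}$$
Thus $F(u)$ is an average of $h$ over the closed segment $I(u)$ with endpoints $u$ and $Tu$. Both $\min I(u)$ and $\max I(u)$ increase strictly with $u$.

By (L), $h$ takes each value at most twice. Moreover, *if $h-\gamma$ has two zeros, it changes sign at both.* Otherwise some level close to $\gamma$ would be attained twice near a zero without sign change, and once more near the other zero.

Suppose that $F(v_1)=F(v_2)=F(v_3)$ with $v_1<v_2<v_3$. Then $F$ has local extrema at some $x_1\in(v_1,v_2)$ and $x_2\in(v_2,v_3)$. Put $I_i=I(x_i)$ and $\gamma_i=h(x_i)$. We claim that
$$I_i=\{h\ge\gamma_i\}\quad\text{or}\quad I_i=\{h\le\gamma_i\}.$$

If $Tx_i\ne x_i$, then $h(Tx_i)=\gamma_i$ by (5), and the claim follows from the statement in italics. If $Tx_i=x_i$, then $x_i=u_0$ and $F(u_0)=h(u_0)=0$. On each side of $u_0$ and close to it, $F$ has the strict sign of $h$. Since $u_0$ is a local extremum of $F$, the function $h$ does not change sign there. So $u_0$ is its only zero, and the claim holds again.

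Neither of $I_1,I_2$ contains the other, so one is a superlevel set and the other is a sublevel set. Changing the signs of $h$ and $F$ if necessary, we may assume
$$I_1=\{h\ge\gamma_1\},\qquad I_2=\{h\le\gamma_2\}.$$
Outside these compact sets we have $\gamma_2<h<\gamma_1$. Hence they are disjoint, with $I_1$ to the left of $I_2$, and $h$ takes every value of $(\gamma_2,\gamma_1)$ in the gap between them.

No value is taken three times, so the images under $h$ of $(-\infty,\min I_1)$ and $(\max I_2,\infty)$ are disjoint subintervals of $(\gamma_2,\gamma_1)$. The first has supremum $\gamma_1$ and the second has infimum $\gamma_2$. The first therefore lies above the second, and
$$h(u)>h(u')\qquad\text{whenever } u\le\max I_1\text{ and }u'\ge\min I_2 .$$
But $I(v_1)\subset(-\infty,\max I_1]$ and $I(v_3)\subset[\min I_2,\infty)$. By (5), $F(v_1)>F(v_3)$, a contradiction. ∎

**Lemma 3.** *Under (L), the map $\Psi(\omega,\lambda,b)=\omega\,(c_1,c_2,c_3)(\lambda,b)$ is a diffeomorphism from $(0,\infty)^2\times\mathbb R$ onto an open subset of $\mathbb R^3$.*

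*Proof.* Let $G$ be continuous, of polynomial growth, with at most two zeros. Then $E[G(Z)P(Z)]\ne0$ for some polynomial $P$ of degree at most two. It suffices to give $P$ a simple root at each point where $G$ changes sign, and no other root.

Suppose that $\Psi(\omega,\lambda,b)=\Psi(\omega',\lambda',b')$. By (3), the function
$$G(z)=\omega\lambda f(\lambda z+b)-\omega'\lambda'f(\lambda'z+b')$$
satisfies $E[G(Z)P(Z)]=0$ whenever $\deg P\le2$. If $(\lambda,b)\ne(\lambda',b')$, Lemma 2 shows that $G$ has at most two zeros, which is impossible. So $(\lambda,b)=(\lambda',b')$, and then $\omega=\omega'$.

By (4) and (L), $\dot D$ has at most two zeros for every nonzero direction. The same argument shows that the differential of $\Psi$ is injective. The inverse function theorem completes the proof. ∎

#### 5.2.2 The directions

Under (H$_r$) there are homogeneous polynomials $p_k$ of degree $r$ with $p_k(\mu_j)=\delta_{jk}$. Multiplying $p_k$ by $\langle\mu_k,\cdot\rangle^{s-r}$ shows that the $\mu_k^{\otimes s}$ are linearly independent for every $s\ge r$.

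The following lemma is a stable form of Jennrich's argument [8].

**Lemma 4.** *Let $\theta$ satisfy (H$_r$), and let $R>2r$. Assume that the vectors*
$$w_k=\big(m_{k,s}\,\mu_k^{\otimes(s-2r)}\big)_{2r\le s\le R},\qquad k=1,\dots,K,$$
*are nonzero and pairwise non-parallel. Let $\theta_n$ have at most $K$ components, with $M_s(\theta_n)\to M_s(\theta)$ for $r\le s\le R$. Then $\theta_n$ has $K$ components for large $n$. After relabelling, there are signs $\varepsilon_{k,n}$ such that*
$$\varepsilon_{k,n}\,\mu_k(\theta_n)\to\mu_k,\qquad\varepsilon_{k,n}^s\,m_{k,s}(\theta_n)\to m_{k,s}\quad(r\le s\le R).$$

*Proof.* Choose linear forms $\ell,\ell'$ such that the numbers $\ell(w_k)$ and $\ell'(w_k)$ are nonzero and the ratios $\ell'(w_k)/\ell(w_k)$ are distinct. This is possible because each of these finitely many conditions excludes the zero set of a nonzero polynomial in $(\ell,\ell')$.

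Let $U$ be the $d^r\times K$ matrix with columns $\mu_k^{\otimes r}$. Put $\Delta=\operatorname{diag}(\ell(w_k))$ and $\Lambda=\operatorname{diag}(\ell'(w_k))$. By (2), the matrices
$$A=U\Delta U^T,\qquad B=U\Lambda U^T$$
are fixed linear functions of $M_{2r},\dots,M_R$. The matrices $A_n,B_n$ built from $\theta_n$ with the same $\ell,\ell'$ therefore converge to $A,B$.

Since $A$ has rank $K$, the matrix $A_n$ has rank at least $K$ for large $n$. Then $U_n$ has $K$ independent columns and $\Delta_n$ is invertible. The Moore–Penrose inverse is continuous on matrices of rank $K$, so
$$U_n\Lambda_n\Delta_n^{-1}U_n^+=B_nA_n^+\ \longrightarrow\ BA^+=U\Lambda\Delta^{-1}U^+ .$$
The limit has $K$ simple nonzero eigenvalues, with the columns of $U$ as unit eigenvectors. Hence $\Lambda_n\Delta_n^{-1}\to\Lambda\Delta^{-1}$ after relabelling, and every limit point of the $k$-th column of $U_n$ is $\pm\mu_k^{\otimes r}$. This gives $|\langle\mu_k(\theta_n),\mu_k\rangle|\to1$, which is the first convergence. The second follows from (2) and the independence of the $\mu_k^{\otimes s}$. ∎

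Under (H$_r$) the $\mu_k$ are pairwise non-parallel. The hypothesis on the $w_k$ thus holds in each of the following situations:

- $R=2r+2$, and $(m_{k,2r+1},m_{k,2r+2})\ne(0,0)$ for every $k$;
- $r=1$, $R=3$, $(m_{k,2},m_{k,3})\ne(0,0)$ for every $k$, and at most one $m_{k,3}$ is zero.

#### 5.2.3 End of the proof of Theorem 1

*Part 1.* Let $\theta,\theta'$ satisfy (H$_1$) and have the same $M_1,\dots,M_4$. By symmetry, assume that $\theta'$ has no more components than $\theta$. By Lemma 1, we can apply Lemma 4 with $r=1$ and $R=4$ to the constant sequence $\theta'$. After relabelling, $\mu_k=\varepsilon_k\mu_k'$ and $m_{k,s}=\varepsilon_k^sm'_{k,s}$. Since $m_{k,1}$ and $m'_{k,1}$ are positive, $\varepsilon_k=1$. Lemma 3 gives $\theta'=\theta$.

*Part 2.* As $x$ ranges over $\mathbb R^d$, the matrices $M_3(\cdot,\cdot,x)$ range over the span of the $\mu_k\mu_k^T$ with $k$ non-critical. By (H$_1$), the rank one elements of this space are the nonzero multiples of these $\mu_k\mu_k^T$. So $M_3$ determines the non-critical lines $\mathbb R\mu_k$ and their span $\mathcal S$.

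Let $\mathcal T$ be the span of the critical directions. A critical component has $m_{k,2}\ne0$ by Lemma 1. Applying $M_2$ to vectors dual to the $\mu_k$ then shows that $M_2(\mathcal S^\perp)=\mathcal T$. Hence $\mathcal T$ and $K=\dim\mathcal S+\dim\mathcal T$ are determined.

Pick a unit vector $v=\varepsilon\mu_k$ on a non-critical line. Choose $x$ orthogonal to $\mathcal T$ and to the other non-critical lines, with $\langle v,x\rangle=1$. Then $M_s(x,\dots,x)=\varepsilon^sm_{k,s}$. The case $s=1$ gives $\varepsilon$, and Lemma 3 then gives $(\omega_k,\lambda_k,b_k)$. If there is a single critical component, its line is $\mathcal T$, and it is recovered in the same way.

*Part 3.* The function $b\mapsto c_2(1,b)=E[f'(Z+b)]$ tends to $0$ at $\pm\infty$. Its derivative $c_3(1,b)$ therefore has a zero. So the image of $\Psi$ contains a point $(1,\gamma,0)$. Being open, it also contains $(1+\delta,\gamma,0)$ for some $\delta>0$.

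Take two components with these values of $\Psi$ and with directions $e_1,e_2$. Their contributions to $M_1,M_2,M_3$ are
$$e_1+(1+\delta)e_2,\qquad\gamma\,(e_1e_1^T+e_2e_2^T),\qquad0 .$$
Add non-critical components with directions $e_3,\dots,e_K$, and divide all weights by their sum.

Now reflect the first two directions, within their plane, across the line spanned by $e_1+(1+\delta)e_2$. The three moments are unchanged. The image of $e_1$ is neither $e_1$ nor $e_2$, so the parameter has changed. ∎

### 5.3 Proof of Theorem 2

In this subsection $f$ is the logistic or the standard normal density, and $f_\lambda(x)=\lambda f(\lambda x)$. Let $S(h)$ be the number of sign changes of a function $h$. This is the supremum of the $n$ for which there are $x_0<\dots<x_n$ with $h(x_{i-1})h(x_i)<0$ for all $i$. A bound on $S$ is preserved under pointwise limits.

We use two classical facts.

- **(V1)** For bounded, piecewise continuous $h$, we have $S(f*h)\le S(h)$. This is Schoenberg's theorem for Pólya frequency densities [13]. The normal and logistic densities are of this type: the reciprocals of their Laplace transforms are $e^{-t^2/2}$ and $\prod_{n\ge1}(1-t^2/n^2)$.
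- **(V2)** For bounded continuous $h\not\equiv0$, the function $\phi*h$ has at most $S(h)$ real zeros, counted with multiplicity. This is Laguerre's rule of signs for $\int e^{xy}e^{-y^2/2}h(y)\,dy$; see [10, Chapter 5].

**Lemma 5.** *For $0<\tau<1$ we have $f_\tau=f*\kappa$, where $\kappa$ is a Schwartz function whose $j$-th derivative has exactly $j$ real zeros for every $j\ge0$.*

*Proof.* In the normal case $\kappa$ is a normal density. In the logistic case $\widehat f(t)=\pi t/\sinh\pi t$. The classical formula [6, §3.983]
$$\int_{\mathbb R}\frac{\cos tx}{\cosh x+\cos\alpha}\,dx=\frac{2\pi\sinh\alpha t}{\sin\alpha\,\sinh\pi t},\qquad0<\alpha<\pi,$$
shows that the factorization holds with
$$\kappa(x)=\frac{\sin\pi\tau}{2\pi(\cosh\tau x+\cos\pi\tau)} .$$

Put $Q(y)=y^2+2y\cos\pi\tau+1$, which has no real root. Up to a constant factor, $\kappa(x)$ is $y/Q(y)$ evaluated at $y=e^{\tau x}$. By induction,
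$$\Big(y\frac d{dy}\Big)^j\frac y{Q(y)}=\frac{yP_j(y)}{Q(y)^{j+1}},$$
where $P_j$ is a nonzero polynomial of degree at most $2j$.

Each of the substitutions $y=e^{\tau x}$ and $y=-e^{\tau x}$ turns $y/Q(y)$ into a function of $x$ that tends to $0$ at $\pm\infty$ with all its derivatives. By Rolle's theorem, the $j$-th derivative of each has at least $j$ distinct zeros. So $P_j$ has at least $j$ positive roots and at least $j$ negative roots. It therefore has exactly $j$ of each. ∎

**Lemma 6.** *For every $j\ge0$ we have $S(f^{(j)})\le j$. Moreover $S(G^{(j)})\le2j+2$ for every function*
$$G=\alpha f_\lambda(\cdot-a)+\alpha'f_{\lambda'}(\cdot-a'),\qquad\alpha,\alpha',a,a'\in\mathbb R,\quad\lambda,\lambda'>0.$$

*Proof.* The case $\lambda=\lambda'$ follows from the others by a limit. By symmetry and rescaling, assume $\lambda=1$ and $\lambda'=\tau<1$. For $\delta>0$ define
$$h_\delta(x)=\begin{cases}\alpha\,\delta^{-j-1}(-1)^i\binom ji&\text{if }x\in[a+i\delta,\ a+(i+1)\delta),\quad i=0,\dots,j,\\[2pt] \alpha'\,\kappa^{(j)}(x-a')&\text{otherwise.}\end{cases}$$
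This function has at most $j$ sign changes inside $[a,a+(j+1)\delta)$. By Lemma 5 it has at most $j$ in total on the two remaining half-lines, and the two junctions add at most two. By (V1), $S(f*h_\delta)\le2j+2$.

The convolution of $f$ with the step part is $\alpha$ times an average of $j$-th difference quotients of $f$. As $\delta\to0$, we thus have pointwise
$$f*h_\delta\ \longrightarrow\ \alpha f^{(j)}(\cdot-a)+\alpha'(f*\kappa^{(j)})(\cdot-a')=G^{(j)} .$$
This proves the second bound. Taking $\alpha'=0$ gives $S(h_\delta)\le j$, and hence the first. ∎

**Lemma 7.** *For the logit and probit links, the following hold.*

1. *Two consecutive coefficients $c_s(\lambda,b)$ and $c_{s+1}(\lambda,b)$, $s\ge1$, are never both zero.*
2. *Let $G\not\equiv0$ be either a function as in Lemma 6 or a function $\dot D$ as in (4). For every $r\ge1$, the numbers $E[G^{(s-1)}(Z)]$, $r\le s\le2r+2$, are not all zero.*

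*Proof.* Let $G\not\equiv0$ be a Schwartz function with $S(G^{(j)})<\infty$, and put $V=\phi*G^{(j)}$. By (V2), $V$ has at most $S(G^{(j)})$ zeros, counted with multiplicity. Also $V^{(i)}(0)=E[G^{(j+i)}(Z)]$.

Being the $j$-th derivative of a Schwartz function, $V$ satisfies $\int VP=0$ for every polynomial $P$ of degree less than $j$. It follows that *$V$ has at least $j$ distinct zeros*. Otherwise some nonzero $P$ of this kind would make $VP$ of constant sign.

For the first claim, take $G(z)=\lambda f(\lambda z+b)$ and $j=s-1$. If $c_s=c_{s+1}=0$, then $0$ is a multiple zero of $V$ by (3). So $V$ has at least $j+1$ zeros with multiplicity, which contradicts $S(G^{(j)})\le j$.

For the second claim, take $j=r-1$. Lemma 6 gives $S(G^{(j)})\le2r$. This bound also holds for $G=\dot D$, because $\dot D^{(j)}$ is the pointwise limit of difference quotients in the parameter, to which Lemma 6 applies. If the $r+3$ numbers in the statement all vanish, then $V$ has a zero of multiplicity at least $r+3$ at $0$. It has at least $r-2$ other zeros. The total is at least $2r+1$, a contradiction. ∎

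*End of the proof of Theorem 2.* If $\theta'$ satisfies (H$_r$) and has more than $K$ components, exchange $\theta$ and $\theta'$. We may thus assume that $\theta'$ has at most $K$ components.

By part 1 of Lemma 7, Lemma 4 applies with $R=2r+2$ to the constant sequence $\theta'$. So $\theta'$ has $K$ components, and after relabelling,
$$\mu_k=\varepsilon_k\mu'_k,\qquad m_{k,s}=\varepsilon_k^s\,m'_{k,s}\quad(r\le s\le2r+2).$$
Fix $k$ and drop it from the notation. Put
$$G(z)=\omega\lambda f(\lambda z+b)-\varepsilon\,\omega'\lambda'f(\varepsilon\lambda'z+b').$$
Since $f$ is even, $G$ has the form of Lemma 6. By (3),
$$E[G^{(s-1)}(Z)]=m_s-\varepsilon^sm'_s=0\qquad(r\le s\le2r+2).$$
Part 2 of Lemma 7 gives $G\equiv0$. Integrating over $\mathbb R$ yields $\omega=\varepsilon\omega'$, so $\varepsilon=1$ and $\omega=\omega'$. The two densities in $G$ are then equal. Comparing their variances and means gives $\lambda=\lambda'$ and $b=b'$. ∎

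### 5.4 Proof of Theorem 3

Put $r=1$ in cases (a) and (b).

*The Jacobian is injective.* Suppose that $J\dot\theta=0$, and denote by dots the derivatives at $\theta^\star$ in the direction $\dot\theta$. By (2), every homogeneous polynomial $P$ of degree $s$, $1\le s\le R$, satisfies
$$\sum_j\Big(\dot m_{j,s}P(\mu_j)+m_{j,s}\langle\nabla P(\mu_j),\dot\mu_j\rangle\Big)=0 .$$
For $2r+1\le s\le R$, take
$$P(x)=p_k(x)^2\,\langle\dot\mu_k,x\rangle\,\langle\mu_k,x\rangle^{s-2r-1}.$$
Since $\dot\mu_k\perp\mu_k$, we obtain $m_{k,s}\|\dot\mu_k\|^2=0$. In cases (a) and (c), Lemmas 1 and 7 give $\dot\mu_k=0$ for all $k$.

In case (b), this gives $\dot\mu_j=0$ for all non-critical $j$. If $k$ is the critical component, the polynomial $P(x)=p_k(x)\langle\dot\mu_k,x\rangle$ then yields $m_{k,2}\|\dot\mu_k\|^2=0$. So $\dot\mu_k=0$ by Lemma 1.

The independence of the $\mu_k^{\otimes s}$ now gives $\dot m_{k,s}=0$ for $r\le s\le R$. We conclude that $(\dot\omega_k,\dot\lambda_k,\dot b_k)=0$, by Lemma 3 in cases (a) and (b), and by (4) and part 2 of Lemma 7 in case (c).

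*The true parameter is separated.* Let $\theta_n\in\Theta$ satisfy $M(\theta_n)\to M(\theta^\star)$. We show that $\theta_n\to\theta^\star$ after relabelling. In case (c), this follows from compactness and Theorem 2.

In cases (a) and (b), apply Lemma 4. Positivity of the $m_{k,1}$ forces $\varepsilon_{k,n}=1$ for large $n$. So the directions and the values of $\Psi$ converge to those of $\theta^\star$. Since $\Psi^{-1}$ is continuous by Lemma 3, the parameters converge.

*Conclusion.* Let $\mathcal B\subset\Theta$ be a closed ball centred at $\theta^\star$. By the previous step, there is $\delta>0$ such that $\|M(\theta)-M(\theta^\star)\|_W\ge\delta$ for every $\theta\in\Theta$ with no relabelling in the interior of $\mathcal B$.

With probability tending to one, $\|\widehat M_n-M(\theta^\star)\|_W<\delta/2$. On this event, every such $\theta$ has a larger criterion than $\theta^\star$. The minimum is then attained, and every minimizer has a relabelling in the interior of $\mathcal B$. As $\mathcal B$ is arbitrarily small, $\widehat\theta_n$ is consistent.

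Let $J_n$ be the Jacobian matrix at $\widehat\theta_n$, and $\bar J_n$ the average of the Jacobian over the segment from $\theta^\star$ to $\widehat\theta_n$. The first order condition reads
$$J_n^TW\bar J_n\,(\widehat\theta_n-\theta^\star)=J_n^TW\big(\widehat M_n-M(\theta^\star)\big).$$
Both $J_n$ and $\bar J_n$ tend to $J$ in probability, and $J^TWJ$ is invertible. The central limit theorem and Slutsky's lemma finish the proof. ∎

### 5.5 Proof of Theorem 4

Both constructions are planar. Related planar cancellations of low order moments appear in [5] for networks without biases.

*Probit link.* Let $\Phi$ be the standard normal distribution function. Put
$$v=\frac\beta{\sqrt{1+\|\beta\|^2}},\qquad a=\frac b{\sqrt{1+\|\beta\|^2}}.$$
This change of variables is a bijection onto $\{0<\|v\|<1\}\times\mathbb R$. Since $E[\Phi(\lambda Z+b)]=\Phi(b/\sqrt{1+\lambda^2})$, equations (1) and (2) give
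$$M_s=\sum_k\omega_k\,\Phi^{(s)}(a_k)\,v_k^{\otimes s}.$$

Let $a$ be a root of $H_{2r}$, so that $\Phi^{(2r+1)}(a)=0$. For $j=0,\dots,2r+1$ and small $\delta>0$, take
$$a_j=a,\qquad v_j=\delta\,(e_1+je_2),\qquad\omega_j=2^{-2r}\binom{2r+1}j .$$
The even indices define one mixture and the odd indices another. Each has $r+1$ pairwise non-parallel regression vectors, so each satisfies (H$_r$).

Both mixtures have $M_{2r+1}=0$. Their lower moments agree, because the entries of $v_j^{\otimes s}$ are polynomials in $j$ of degree at most $s$, and
$$\sum_j(-1)^j\binom{2r+1}jj^i=0\qquad(0\le i\le2r).$$

*Logit link.* Choose distinct angles $\alpha_1,\dots,\alpha_{r+1}$ in $(0,\pi/2)$. The $r$ equations
$$\sum_jt_j\sin^i\alpha_j=0,\qquad i=1,3,\dots,2r-1,$$
have a solution with $\sum_j|t_j|=1$. No $t_j$ is zero, by the Vandermonde determinant.

Consider the two mixtures with $\omega_j=|t_j|$, $b_j=0$ and
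$$\beta_j^\pm=\operatorname{sign}(t_j)\,(\cos\alpha_j\,e_1\pm\sin\alpha_j\,e_2).$$
They are different and satisfy (H$_r$). Their moments of even order $s\ge2$ vanish, since $g-\frac12$ is odd.

For odd $s\le2r-1$, the entries of $M_s$ in the plane are
$$(\pm1)^i\,c_s(1,0)\sum_jt_j\cos^{s-i}\alpha_j\,\sin^i\alpha_j,\qquad 0\le i\le s .$$
For even $i$ they do not depend on the sign. For odd $i$ they vanish, because $\cos^{s-i}\alpha\,\sin^i\alpha$ is then an odd polynomial of degree $s$ in $\sin\alpha$. ∎

### 5.6 Proof of Theorem 5

Let $f_0$ be the logistic density. Fix a nonzero smooth function $\chi\ge0$ supported in $[-1,1]$, and let $\mathcal P$ be the space of products of $\chi$ with polynomials of degree less than $R$. For $p\in\mathcal P$ and large $b$, put
$$f(u)=f_0(u)+e^{-b}\big[p(u-b)+p(-u-b)\big].$$
We look for $p$ such that
$$e^bE[f(Z+b)H_j(Z)]-e^{2b}E[f(Z+2b)H_j(Z)]=0,\qquad0\le j<R.\tag{6}$$

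This is a square affine system in $p$. Its constant term tends to $0$ as $b\to\infty$, because $e^bf_0(z+b)$ converges to $e^{-z}$ and is dominated by it. Its linear part is
$$p\mapsto\Big(E\big[\big(p(Z)+p(-Z-2b)-e^bp(Z+b)-e^bp(-Z-3b)\big)H_j(Z)\big]\Big)_{j<R}.$$
By the decay of the Gaussian tail, this map converges to $p\mapsto(E[p(Z)H_j(Z)])_{j<R}$. The limit is invertible, since $E[\chi(Z)P(Z)^2]>0$ for every nonzero polynomial $P$. Hence (6) has a solution $p_b$ for large $b$, and $p_b\to0$ in $\mathcal P$.

On $[b-1,b+1]$, both $f_0$ and $-f_0'$ exceed a fixed positive multiple of $e^{-b}$. For large $b$, the even function $f$ is therefore positive and strictly decreasing on $[0,\infty)$. It equals $f_0$ near $0$ and outside a compact set. Divide it by its integral and let $g$ be its distribution function. This link has the stated regularity.

By (3) and (6), $c_s(1,b)=e^bc_s(1,2b)$ for $1\le s\le R$. Put $\omega=1/(1+e^b)$, and consider the mixture with components $(\omega,e_1,b)$ and $(1-\omega,e_2,2b)$. Its moments are
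$$M_s=\omega\,c_s(1,b)\,\big(e_1^{\otimes s}+e_2^{\otimes s}\big),\qquad1\le s\le R.$$
Exchanging $e_1$ and $e_2$ gives a different parameter with the same moments. ∎

## References

1. B. Auder, E. Gassiat, M. A. Loum. Least squares moment identification of binary regression mixtures models. arXiv:1811.01714. Our references to its statements are to the arXiv version.
2. P. Awasthi, A. Tang, A. Vijayaraghavan. Efficient algorithms for learning depth-2 neural networks with general ReLU activations. arXiv:2107.10209.
3. A. Chen, A. De, A. Vijayaraghavan. Algorithms for learning a mixture of linear classifiers. *Algorithmic Learning Theory*, PMLR 167 (2022), 205–226.
4. X. Chen, L. Liu, R. Mukherjee. Method-of-moments inference for GLMs and doubly robust functionals under proportional asymptotics. arXiv:2408.06103.
5. I. Diakonikolas, D. M. Kane, V. Kontonis, N. Zarifis. Algorithms and SQ lower bounds for PAC learning one-hidden-layer ReLU networks. arXiv:2006.12476.
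6. I. S. Gradshteyn, I. M. Ryzhik. *Table of Integrals, Series, and Products*, 7th ed. Academic Press, 2007.
7. L. P. Hansen. Large sample properties of generalized method of moments estimators. *Econometrica* 50 (1982), 1029–1054.
8. R. A. Harshman. Foundations of the PARAFAC procedure. *UCLA Working Papers in Phonetics* 16 (1970), 1–84.
9. A. T. Kalai, A. Moitra, G. Valiant. Efficiently learning mixtures of two Gaussians. *ACM Symposium on Theory of Computing* (2010), 553–562.
10. S. Karlin. *Total Positivity*, Vol. I. Stanford University Press, 1968.
11. S. Karlin, W. J. Studden. *Tchebycheff Systems: With Applications in Analysis and Statistics*. Interscience, 1966.
12. M. Li, P. Zhang, X. Bing. Nonparametric maximum likelihood estimation for mixtures of logistic regressions. arXiv:2611.14445.
13. I. J. Schoenberg. On Pólya frequency functions II: variation-diminishing integral operators of the convolution type. *Acta Sci. Math. (Szeged)* 12 (1950), 97–106.
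14. H. Sedghi, M. Janzamin, A. Anandkumar. Provable tensor methods for learning mixtures of generalized linear models. arXiv:1412.3046.
15. H. J. Sussmann. Uniqueness of the weights for minimal feedforward nets with a given input-output map. *Neural Networks* 5 (1992), 589–593.
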